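# Skipping inconsistent instantiations in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to find the most probable diagnosis is to list the instantiations of a Bayesian network in decreasing order of probability and test each for consistency. This takes $k$ tests when the answer has rank $k$. We study how much of this work can be skipped when each failed test names a conflict on a bounded number of variables. For networks with bounded domains and treewidth, the answer depends on whether long paths are allowed. Without long paths, conflict-directed enumeration takes time $k^{1-\delta}$, up to polynomial factors. With them, no search based on resolution achieves any $\delta>0$.

We then go beyond resolution. Without long paths, the problem reduces to $k^\varepsilon$ problems on $O(\log k)$ variables each. Given the subexponential algorithm for counting 3-SAT solutions announced in 2026, this yields time $k^\varepsilon$ for every $\varepsilon>0$. The answer is exact when the table entries come from a fixed finite set, and is otherwise optimal to within any inverse polynomial error. With long paths, the best randomized exponent of $k$ equals the exponent of hyperclique detection, which recent preprints show to be less than 1.

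## 1 INTRODUCTION

In model-based diagnosis, a Bayesian network describes how components fail, and a separate checker decides whether a candidate assignment of modes explains the observations. Srinivas and Nayak [1996] showed how to generate the candidates in decreasing order of probability. Later enumerators are faster per candidate, but testing their output still takes $k$ steps when the first consistent candidate has rank $k$. This rank can be exponential in the size of the network.

A failed test usually yields a *conflict*, a small part of the candidate that is already inconsistent. Srinivas and Nayak closed their paper by proposing to return such information to the generator. They expected large savings, and they named the most likely solutions of constraint satisfaction problems as a further target. Conflict-directed search has since become a standard tool. We know of no result, however, that bounds its running time by a power of $k$ below 1, even for independent failures.

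In this paper we prove such bounds and identify the networks on which they hold. Fix a bound $c\ge2$ on the size of conflicts and a bound $d\ge3$ on the number of states per variable. Fix also a class $\mathcal G$ of directed acyclic graphs that is closed under subgraphs and whose moral graphs have bounded treewidth. Call $\mathcal G$ *shallow* if its paths, ignoring arc directions, have bounded length, and *deep* otherwise. Independent failures and common-cause trees of bounded depth are shallow. Markov chains are deep.

Let $N$ be the input length. Let $k$ be the number of candidates at least as probable as the best consistent one. Let $\eta_c$ be the infimum of the $\eta$ such that, for some $r>c$, a randomized algorithm detects $r$-cliques in $c$-uniform hypergraphs on $M$ vertices in time $O(M^{\eta r})$, with $\eta r\ge c$.

Two of our conclusions use results from recent preprints, which we do not reprove.

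**Fact A** [SAT, 2026]. The satisfying assignments of a 3-CNF formula with $s$ variables can be counted deterministically in time $2^{o(s)}$.

**Fact B** [Fischer, 2026; Alman *et al.*, 2026]. For each $c\ge3$ there are $r>c$ and $\varepsilon>0$ such that $r$-cliques in $c$-uniform hypergraphs can be detected in time $O(M^{r-\varepsilon})$. Thus $\eta_c<1$.

For $c=2$, fast matrix multiplication gives $\eta_2\le\omega/3<1$ [Nešetřil and Poljak, 1985].

**Theorem 1.** *The following hold for finding the most probable consistent candidate in networks with graphs in $\mathcal G$.*

1. *If $\mathcal G$ is shallow, a deterministic conflict-directed enumerator takes time $k^{1-\delta}\,\mathrm{poly}(N)$ for some $\delta>0$. If $\mathcal G$ is deep, no search based on resolution (Section 3.3) meets such a bound.*
2. *Let $\mathcal G$ be shallow and assume Fact A. For every fixed $\varepsilon>0$, a consistent candidate with at least $1-\gamma$ times the best probability can be found deterministically in time $k^\varepsilon\,\mathrm{poly}(N/\gamma)$. If the table entries come from a fixed finite set, a best one can be found in time $k^\varepsilon\,\mathrm{poly}(N)$.*
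3. *For every $\mathcal G$ and every fixed $\varepsilon>0$, a randomized algorithm solves the problem exactly in time $k^{\eta_c+\varepsilon}\,\mathrm{poly}(N)$. If $\mathcal G$ is deep, and members with paths of any given length can be constructed in time polynomial in that length, no exponent below $\eta_c$ is possible.*

By Fact B, conflicts of bounded size therefore give a polynomial saving on all networks of bounded treewidth, although on deep classes resolution cannot obtain it. Parts 1 and 3 use neither Fact. Part 2 needs some result like Fact A, since with a uniform prior it solves $c$-SAT in subexponential time. We do not prove that $\eta_c>0$.

Section 2 sets up the problem. Sections 3, 4 and 5 prove the three parts of Theorem 1. Section 6 extends the algorithms to listing many solutions. Section 7 discusses related work, and Section 8 concludes.

## 2 CANDIDATES, CONFLICTS AND RANKS

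### 2.1 WHAT IS THE PROBLEM?

The network has $n$ variables and rational table entries. A *candidate* is an instantiation of positive probability. Evidence is entered by deleting states.

The checker runs in polynomial time. It either accepts a candidate, which is then a *solution*, or returns a *conflict*. A conflict is the restriction of the candidate to at most $c$ variables, and no solution extends it. Let $k_m$ be the number of candidates at least as probable as the $m$th best solution, or the number of all candidates if there are fewer than $m$ solutions. Thus $k=k_1$.

In Sections 4 to 6 we assume that the conflicts are given as a list. This loses nothing. We run the algorithm on the conflicts seen so far, check its answers, and restart whenever a new conflict appears. There are at most $(nd+1)^c$ restarts, and omitting conflicts cannot increase $k_m$.

### 2.2 COSTS AND THRESHOLDS

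It is convenient to add costs and to have no ties. Put $u=2^{-2N}/(4n)$. Round the negative natural logarithm of each table entry to a multiple of $u$, and give zero entries infinite cost. Add the term $u\,x_i d^{-i}$ for the state $x_i\in\{0,\dots,d-1\}$ of the $i$th variable.

The resulting cost of a candidate $x$ is within $2^{-2N}$ of $-\ln P(x)$, and its low-order digits spell out $x$. Distinct probabilities differ by a factor of at least $1+2^{-N}$, so a more probable candidate is always cheaper. We write $x^*$ for the cheapest solution. The *rank* of a candidate is the number of candidates that cost no more, so $x^*$ has rank at most $k$.

The next lemma is a standard use of rounded counting [Štefankovič *et al.*, 2012; Tziavelis *et al.*, 2023].

**Lemma 2.** *Given $K\ge1$, one can compute in polynomial time a threshold $t$, possibly infinite, such that at most $2K$ candidates cost at most $t$. If $t$ is finite, at least $K$ do.*

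*Proof.* Let $f(t)$ count the candidates of cost at most $t$. Message passing on a tree decomposition computes $f$ by sums and convolutions of such cumulative counts. After each operation, round the nonzero values up to powers of $1+\xi$, where $\xi=1/\mathrm{poly}(N)$. Each function then has polynomially many jumps.

A sum inherits the larger error factor of its arguments, and a convolution inherits their product. Convolutions combine disjoint parts of the decomposition, so the final factor is $(1+\xi)^{\mathrm{poly}(N)}\le2$ for small enough $\xi$. We obtain $\tilde f$ with $f\le\tilde f\le2f$. Take the least $t$ with $\tilde f(t)\ge2K$, or $t=\infty$ if there is none. The bounds follow because $f$ rises in steps of 1. ∎

Our later algorithms run in *stages* $K=1,2,4,\dots$. A stage computes this $t$ and either returns an answer or establishes that no solution costs at most $t$. The last stage has $K\le2k$.

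### 2.3 SHALLOW NETWORKS

An *elimination forest* is a rooted forest on the variables in which each family (a variable with its parents in the network) lies on one root-to-leaf path.

Shallow networks have such forests of bounded height $h$. To build one, take a depth-first forest of the underlying undirected graph, whose height is bounded. Place each variable at the highest node whose family contains it, and expand each node into a chain. Families have bounded size, so the height remains bounded. From now on, *parent*, *child* and *ancestor* refer to this forest, except in the path construction of Section 3.3.

Roots have *level* 1. Let $T_v$ consist of $v$ and its descendants. Charge each cost term to the deepest variable that it involves. Given a *context*, that is, states for the proper ancestors of $v$, there is a cheapest assignment to $T_v$. We call it the *default* assignment, and call its state at $v$ the default state. All defaults can be tabulated in polynomial time.

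A candidate *deviates* at $v$ if its state there is not the default in its context. If $a$ assigns states to an ancestor-closed set $A$, its *completion* gives default states to all other variables. The completion is the cheapest extension of $a$.

## 3 FEEDING CONFLICTS BACK TO THE ENUMERATOR

### 3.1 THE ALGORITHM

A *cell* is the set of candidates extending an assignment $a$ to an ancestor-closed set $A$. Figure 1 combines the partition scheme of Lawler [1972] with conflict-directed branching [Williams and Ragno, 2007]. The sorting by level in Step 3 is needed for our analysis.

---

**begin Conflict-directed-enumeration**

Keep a priority queue of cells, ordered by the cost of their completions. Start with the cell of all candidates. While the queue is not empty:

1. Remove the cheapest cell $(A,a)$ and check its completion $y$.
2. If $y$ is accepted, output it and let $W$ be all variables outside $A$. Otherwise let $W$ be the variables of the conflict and their ancestors, omitting those in $A$.
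3. Sort $W$ by increasing level as $v_1,v_2,\dots$. For each $i$ and each state $s\ne y(v_i)$, extend $a$ by the states of $y$ on $v_1,\dots,v_{i-1}$ and by $v_i=s$. Insert the resulting subcell if it is not empty.

**end Conflict-directed-enumeration**

Figure 1: Enumerating solutions.

---

The subcells are disjoint, and they omit only $y$ or candidates containing the conflict. So the solutions are output in order of cost. The *level* of a subcell is the level of its $v_i$.

### 3.2 COMPLEXITY ON SHALLOW NETWORKS

**Theorem 3.** *Put $g=\ln(1+\frac1{2d^c})$, $b=\ln(2chd)$ and $\delta=(1+b/g)^{-h}$. The algorithm finds the first $m$ solutions in time $m^\delta k_m^{1-\delta}\,\mathrm{poly}(N)$.*

*Proof.* Let $F$ be the set of candidates no more costly than the $m$th solution, or all candidates if there is no such solution. Every checked candidate lies in $F$, and $|F|\le k_m$.

Consider the tree of checked cells, and cut the edges below accepted cells. Take one resulting tree, with root $\sigma=(A_0,a_0)$, and put $k_\sigma=|F\cap\sigma|$. We bound its size using one random walk for each $\ell=0,\dots,h$.

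Fix $\ell$. Let $F^\ell$ consist of the members of $F\cap\sigma$ with no deviation outside $A_0$ at a level greater than $\ell$. For a cell $\tau=(A,a)$, let $V(\tau)$ consist of the members of $F^\ell$ that agree with $a$ on levels at most $\ell$. If $\tau$ is checked, then $V(\tau)$ is not empty. Indeed, we can keep the completion of $\tau$ on $A_0$ and on levels at most $\ell$, and use defaults elsewhere, without raising its cost.

Suppose the completion $y$ of $\tau$ is rejected. Let $V_0$ consist of the members of $V(\tau)$ that agree with $y$ on the variables of $W$ of level at most $\ell$. We make three observations about the subcells $\chi$ of $\tau$.

- For those of level at most $\ell$, the sets $V(\chi)$ are disjoint subsets of $V(\tau)\setminus V_0$.
- For those of level greater than $\ell$, we have $V(\chi)=V_0$. There are at most $chd$ of them.
- For those of level exactly $\ell$, the sets $V(\chi)$ have total size at most $d^c|V_0|$.

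To see the last claim, take a member $z$ of one of these sets. For each of the at most $c$ variables $v\in W$ of level $\ell$, reset $T_v$ to its default. These subtrees avoid $A$, and $z$ agrees with $y$ on their contexts. The cost does not rise, so the result is in $V_0$. As $z$ has no deviation strictly below these variables, it is determined by the result and its own states on them.

The walk moves from $\tau$ to $\chi$ with probability $|V(\chi)|/|V(\tau)|$ multiplied by $1$, $e^{g}$ or $e^{-b}$, according as the level of $\chi$ is less than, equal to or greater than $\ell$. By the observations, these probabilities sum to at most 1. The walk stops with the remaining probability, and also on reaching an accepted or unchecked cell.

Let $\pi_\ell(\tau)$ be the probability that it visits $\tau$. If the path from $\sigma$ to $\tau$ has $j_i$ steps of level $i$, with $j_0=0$, the product telescopes to give

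$$\ln\pi_\ell(\tau)\ \ge\ -\ln|F^\ell|+g\,j_\ell-b\sum_{i>\ell}j_i .$$

Average these inequalities with weights $\lambda_0=\delta$ and $\lambda_i=(b/g)\sum_{\ell<i}\lambda_\ell$. The weights sum to 1, and every $j_i$ cancels. Since $|F^0|=1$ and $|F^\ell|\le k_\sigma$, some $\ell$ has $\pi_\ell(\tau)\ge k_\sigma^{-(1-\delta)}$. Each walk visits at most $n+1$ cells, so the tree has at most $(h+1)(n+1)k_\sigma^{1-\delta}$ cells.

There are at most $1+ndm$ trees. A candidate lies in at most $n+1$ cells, so $\sum_\sigma k_\sigma\le(n+1)k_m$. Concavity gives

$$\sum_\sigma k_\sigma^{1-\delta}\le(1+ndm)^\delta\big((n+1)k_m\big)^{1-\delta}. \qquad ∎$$

### 3.3 WHAT GOES WRONG ON LONG PATHS?

A search that returns $x^*$ must rule out every more probable candidate. Given the list of conflicts that the checker can return, a *certificate* is a sequence of partial assignments ending with the empty one. Each line $\sigma$ must be of one of three kinds.

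1. It contains a listed conflict.
2. It has no extension more probable than $x^*$.
3. For some variable $X$ outside $\sigma$ and every state $s$ of $X$, some earlier line is contained in $\sigma\cup\{X=s\}$.

We call a search *based on resolution* if its run yields a certificate whose length is at most its running time multiplied by $\mathrm{poly}(N)$. This covers Figure 1. It allows any branching order, perfect bounds from the prior, and the learning of new conflicts by resolution.

**A path as one large variable.** Take a path on $M\ge2$ nodes, with arcs in any directions and states $0,1,2$. Call an instantiation *valid* if it has the form $0\cdots012\cdots2$, where either run may be empty. It is determined by the position of its *marker*, the state 1. Equivalently, consecutive states are $00$, $01$, $12$ or $22$, the first state is not 2, and the last is not 0.

Give the uniform distribution to interior nodes with no incoming arc. For any other node, at most two states respect the end conditions and form allowed pairs with the nodes pointing to it. Give each such state probability $2/5$, and divide the rest equally among the other states. Those receive at most $1/3$ each. So all valid instantiations are equally probable, and every other one is at most $5/6$ times as probable.

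**Theorem 4.** *Let $\mathcal G$ be deep and fix $r\ge3$. There are arbitrarily large instances with graphs in $\mathcal G$, conflicts of size 2 and $n=O(k^{1/r})$, on which every certificate has length $\Omega(k^{1-1/r})$.*

*Proof.* Use $r$ disjoint paths with $M=rq$ nodes each. Add an isolated variable $Y$ that is true with probability $0.51$. Give position $j$ the color $j\bmod r$. There is a conflict for each pair of markers of equal color on different paths. There is also one for $Y$ being true together with a marker of color 0.

By the pigeonhole principle, no valid instantiation with $Y$ true is a solution. Some with $Y$ false are solutions, and these beat all invalid instantiations. Hence $k=2M^r$.

Each path has $q$ *runs* of consecutive positions colored $1,\dots,r-1$. A *block* chooses one run on each path. Among valid instantiations, a partial assignment $\sigma$ confines the marker of path $i$ to an interval $I_i(\sigma)$. Say that $\sigma$ *cuts* a run if this interval contains some but not all of it. A line cuts at most two runs per path.

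We claim that for every block, some line cuts at least $r-1$ of its runs. Suppose not. Walk backwards from the last line, maintaining a line $\sigma$ with these properties:

- It does not set $Y$ to false.
- Every run of the block that it does not cut lies inside its interval.
- In each run that it cuts we hold a position $p_i\in I_i(\sigma)$, and the held positions have distinct colors.

At a line of the third kind with $X=Y$, move to the earlier line for "true". If $X$ is on path $i$ and we hold no position there, choose one of an unused color. This is possible because at most $r-2$ colors are in use. Move to the earlier line for the state that $p_i$ dictates, and release the positions in runs that it does not cut. The properties are preserved.

The walk ends at a line of the first or second kind. Extending the held positions within the block, with $Y$ true, gives an extension more probable than $x^*$. So the line is not of the second kind. Any marker that the line sets cuts its run, so it is at a held position. These have distinct nonzero colors, so the line contains no conflict. This contradiction proves the claim.

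There are $q^r$ blocks, and one line serves at most $r2^{r-1}q$ of them. The certificate therefore has at least $q^{r-1}/(r2^{r-1})$ lines. ∎

Taking $r$ large rules out every bound $k^{1-\delta}\mathrm{poly}(N)$. Together with Theorem 3, this proves part 1 of Theorem 1.

## 4 SHALLOW NETWORKS IN TIME $k^\varepsilon$

Fact A cannot be applied directly, because $n$ may be far larger than $\log k$. The following theorem, which does not use Fact A, closes this gap.

**Theorem 5.** *Fix $c,d,h$ and $\varepsilon>0$. Given $K\ge2$, one can compute deterministically, in time $K^\varepsilon\,\mathrm{poly}(N)$, a collection of $O(K^\varepsilon)$ ancestor-closed sets of $O(\log K)$ variables each. If $x^*$ has rank at most $K$, one of these sets contains all its deviations.*

We prove it in two steps. First we show that the deviations form few clusters in a bounded-degree graph that depends only on the prior. Then we use conflicts to find the clusters. Logarithms in this section are binary, and $\kappa=\log K$. We assume that $x^*$ has rank at most $K$.

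### 4.1 WHERE CAN THE DEVIATIONS BE?

Add a dummy root above the forest. The *excess* of a variable $v$ in a context is the cost of the second cheapest assignment to $T_v$ minus the cost of the default. It is infinite if there is no second assignment. In each context, sort the children of a node by increasing excess.

Let $S$ consist of the deviations of $x^*$ and the variables that are their ancestors. For a node $p$, suppose its children in $S$ are $v_1,v_2,\dots$, at positions $j_1<j_2<\cdots$ in the order for the context given by $x^*$. Put $j_0=0$ and $\mathrm{gap}(v_i)=j_i-j_{i-1}$.

**Lemma 6.** $\sum_{v\in S}\log(1+\mathrm{gap}(v))\le h\kappa$.

*Proof.* Fix a level $\ell$. For each $v_i\in S$ on that level, choose either nothing or one child of its parent with position in $(j_{i-1},j_i]$. Keep $x^*$ on the levels less than $\ell$. Give the subtree of each chosen variable its second cheapest assignment, and give all other subtrees on level $\ell$ their defaults.

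The variable chosen for $v_i$ has excess at most that of $v_i$, and $x^*$ pays at least that excess on $T_{v_i}$. So the resulting candidate costs no more than $x^*$. Different choices give different candidates. The product of $1+\mathrm{gap}(v)$ over this level is therefore at most $K$. Take logarithms and sum over the levels. ∎

For an integer $L\ge2$, define a graph $\Gamma_L$ on the nodes of the forest, including the dummy root. Join two siblings if, in some context, their positions differ by at most $L^2$. Join a node to a child if, in some context, the child has position at most $L^2$. The degree is at most $4L^2d^h$.

Let $\mathrm{Ball}(v)$ consist of the variables within distance $2h$ of $v$ in $\Gamma_L$, together with their ancestors. Its size is at most

$$\Delta=h(4L^2d^h+1)^{2h}=L^{O(1)}.$$

Call $v_i\in S$ a *head* if $\mathrm{gap}(v_i)>L$ or $L$ divides $i$. If $v_i$ is not a head, link it to the last head among $v_1,\dots,v_{i-1}$, or to its parent if there is none. A link spans fewer than $L$ gaps, each at most $L$, so it is an edge of $\Gamma_L$.

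Following links from any member of $S$ reaches a head or the dummy root within $h$ steps. Members that reach the same node form a *cluster*. The ball of any member contains its whole cluster. The number of clusters is at most

$$1+|\{v\in S:\mathrm{gap}(v)>L\}|+|S|/L .$$

For a single $L$, Lemma 6 bounds the middle term by $h\kappa/\log L$. We need it to be a small fraction of that, so we try several scales. Fix a large integer $J$, and let $L_j=2^{2^j}$ for $J\le j<2J$. Summing a geometric series gives

$$\sum_j 2^j\,|\{v\in S:\mathrm{gap}(v)>L_j\}|\ \le\ 2\sum_{v\in S}\log\mathrm{gap}(v)\ \le\ 2h\kappa .$$

So for some $j$ the summand is at most $2h\kappa/J$. Lemma 6 also gives $|S|\le h\kappa$, and $2^j/L_j\le1/J$. For this $L=L_j$, the number of clusters is at most

$$R=\left\lfloor1+\frac{3h\kappa}{J\log L}\right\rfloor. \tag{1}$$

### 4.2 FINDING THE CLUSTERS

Figure 2 describes a process that knows $x^*$. We will show that its result can be recovered from a short record.

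---

**begin Cover-deviations**

Start with $U=\emptyset$. While $S\not\subseteq U$:

1. Let $y$ be the completion of the restriction of $x^*$ to $U$.
2. Let $C$ be the first conflict in the list that $y$ contains.
3. Choose a variable $z$ of $C$ on which $y$ and $x^*$ differ. Let $v$ be the highest variable outside $U$ among $z$ and its ancestors.
4. Add $\mathrm{Ball}(v)$ to $U$.

**end Cover-deviations**

Figure 2: Covering the deviations of $x^*$.

---

The set $U$ is always ancestor-closed. While $S\not\subseteq U$, the candidate $y$ is strictly cheaper than $x^*$, so $C$ exists. Since $x^*$ does not contain $C$, the variable $z$ exists, and it is outside $U$.

We must have $v\in S$. Otherwise $x^*$ and $y$ would both be the default on $T_v$ in the same context, and would agree at $z$. Each round therefore covers a cluster that was not covered before. There are at most $R$ rounds, and $|U|\le R\Delta$.

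Number the variables of $U$ in order of entry, breaking ties by index. Record the number of rounds and, for each round, which variable of $C$ is $z$. Record also a single unordered set $\rho$ of pairs (entry number, state in $x^*$). In each round we put into $\rho$ every variable of the current $U$ that is in $C$ or is an ancestor of a variable in $C$.

From this record we can replay the process without knowing $x^*$. In a given round, call a conflict *determined* if $\rho$ gives the states of all its variables and their ancestors that lie in the current $U$. For a determined conflict, the default tables tell us whether $y$ contains it. The conflict $C$ is determined, and $y$ contains no earlier conflict. So $C$ is the first determined conflict that $y$ contains. The record then gives $z$, and hence $v$.

The set $\rho$ has at most $chR$ elements out of $R\Delta d$ possibilities. Apply the inequality $\sum_{i\le a}\binom si\le(1+x)^sx^{-a}$ with $x=1/(\Delta d)$. The number of records is at most

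$$(R+1)\,c^R\,e^R(\Delta d)^{chR}\ \le\ 2^{\beta R\log L},$$

where $\beta$ depends only on $c$, $d$ and $h$.

By (1), this is at most $L^\beta K^{3h\beta/J}$. Choose $J\ge3h\beta/\varepsilon$, which makes each $L_j$ a constant. For each $j$, replay every possible record and discard those that fail. This gives $O(K^\varepsilon)$ sets of size at most $R\Delta=O(\log K)$, and one of them contains $S$. Theorem 5 follows. ∎

### 4.3 SOLVING THE SMALL PROBLEMS

We need a weighted form of Fact A. We use the counting sparsification lemma of Dell *et al.* [2014]. It states that, for fixed width and $\varepsilon>0$, the solutions of a CNF formula on $s$ variables can be partitioned in time $2^{\varepsilon s}\mathrm{poly}(s)$ into those of at most $2^{\varepsilon s}$ formulas of the same width with $O(s)$ clauses each.

**Lemma 7.** *Assume Fact A. Given a CNF formula of fixed width on $s$ variables with integer weights in $[0,B]$, a satisfying assignment of least weight can be found in time $2^{o(s)}(B+1)^{O(1)}$.*

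*Proof.* We may assume $s\ge4$. By sparsification and Fact A, we can count in time $2^{o(s)}$ the solutions that are also accepted by a given circuit with $O(s)$ gates. To do so, introduce one variable per gate, which preserves the count.

Suppose first that all weights are below $2s^2$. Write them in base $\lceil\sqrt s\rceil$, with at most five digits. For each digit position and digit value, count the true variables having that digit. These counters use $O(s)$ gates in total, and combining their $O(\sqrt s)$ outputs uses $o(s)$ more. So we can count the solutions of each total weight.

In general, write each weight in base $s$ as a vector of $l$ digits. Let $V(x)$ be the sum of the vectors of the true variables. Its entries are below $s^2$, and it determines the weight of $x$. Take a prime $p$ between $s^2$ and $2s^2$. For each $\lambda\in\mathbb Z_p^l$, the first case gives the number $n(\lambda,a)$ of solutions with $\lambda\cdot V(x)\equiv a\pmod p$. If there are $T$ solutions in all, then for every $\tau\in\mathbb Z_p^l$,

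$$\sum_\lambda n(\lambda,\lambda\cdot\tau)=p^{l-1}T+(p^l-p^{l-1})\,|\{\text{solutions }x:V(x)=\tau\}| .$$

Since $p^l\le(s(B+1))^3$, we can evaluate this for every $\tau$ and find the least weight. Fixing the variables one at a time recovers an assignment. ∎

*Proof of Theorem 1, part 2.* We may assume $\gamma\ge2^{-N}$, since otherwise there is time to try every candidate. In stage $K$, apply Theorem 5 with $2K$ in place of $K$.

For each resulting set $U$, introduce a Boolean indicator for every $v\in U$ and every assignment to $v$ and its ancestors. There are $s=O(\log 2K)$ indicators. If all deviations lie in $U$, the state of any variable is determined by the indicators of its lowest ancestor in $U$, counting itself. It is constant if there is no such ancestor. So the conflicts become clauses of bounded width, as do the conditions that the indicators describe a candidate.

The cost is linear in the indicators. Charge to an indicator of $v$ the terms at $v$, together with the default costs of the subtrees of its children outside $U$. Round these coefficients down to multiples of $\gamma/(2s)$ and apply Lemma 7. We obtain a solution, if there is one, within $\gamma/2$ of the cheapest whose deviations lie in $U$.

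Let $z$ be the cheapest solution found over all $U$, and return it if it costs at most $t+\gamma/2$. If $x^*$ costs at most $t$, Theorem 5 shows that $z$ is within $\gamma/2$ of $x^*$, so it is returned. If $x^*$ costs more than $t$, any returned $z$ is again within $\gamma/2$ of $x^*$. In both cases $P(z)\ge(1-\gamma)P(x^*)$. The stage takes time $K^{\varepsilon+o(1)}\mathrm{poly}(N/\gamma)$, and $\varepsilon$ is arbitrary.

For exactness we use Baker's theorem [Baker, 1975]. For fixed positive rationals $\theta_i$ there is a constant $a$ such that every product $\prod_i\theta_i^{n_i}$ with $|n_i|\le n$, where $n\ge2$, either equals 1 or differs from 1 by at least $n^{-a}$. If the table entries come from a fixed finite set, taking $\gamma=n^{-a}/2$ therefore forces $P(z)=P(x^*)$. ∎

## 5 NETWORKS WITH LONG PATHS

Let $\mathrm{CSP}(r)$ be the following problem. There are $r$ variables with at most $M$ values each, and a list of forbidden assignments to at most $c$ variables. We ask whether some assignment avoids the list. This is equivalent to detecting an $r$-clique in a $c$-uniform hypergraph on $O(M)$ vertices.

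### 5.1 THE LOWER BOUND

Suppose that the class is deep, that its long paths can be constructed, and that we have an algorithm with running time $k^\rho\,\mathrm{poly}(N)$. Represent the variables of a $\mathrm{CSP}(r)$ instance by $r$ paths as in Section 3.3. Each forbidden assignment becomes a conflict on at most $c$ markers.

If the instance is satisfiable, the best solution is valid and $k=M^r$. So we run the algorithm for $M^{\rho r+O(1)}$ steps and accept if it returns a valid solution. The constant in the exponent does not depend on $r$. Letting $r$ grow gives $\eta_c\le\rho$.

This reduction uses only the table entries $1/5$, $3/10$, $1/3$ and $2/5$. It also applies to approximation within any factor above $5/6$. So the restrictions in part 2 of Theorem 1 do not make deep classes easier.

### 5.2 REMOVING THE COSTS

Suppose that $\mathrm{CSP}(r)$ can be solved in time $O(M^e)$ with $e\ge c$. The next lemma adapts the method of Abboud *et al.* [2014].

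**Lemma 8.** *Give the values nonnegative integer weights of $\mathrm{poly}(N)$ bits. For every fixed $\alpha>0$, we can decide with high probability, in time $M^{e+\alpha}\mathrm{poly}(N)$, whether an allowed assignment has total weight at most $t$.*

*Proof.* For an assignment with weights $w_1,\dots,w_r$, put $D_j=\lfloor t/2^j\rfloor-\sum_i\lfloor w_i/2^j\rfloor$. Then

$$2D_{j+1}-r\le D_j\le2D_{j+1}+1,$$

and $D_j=0$ for large $j$. Hence $D_0\ge0$ exactly when $0\le D_0<r$ or some $D_j$ lies in $[r,2r)$. It is therefore enough to test polynomially many equations of the form $\sum_iw_i'=t'$.

Let $b$ bound the bit length of the difference between the two sides, and fix a small $\zeta>0$. Choose $l$ primes at random among the first $\lceil b(MN)^\zeta\rceil$. A false equation holds modulo all of them with probability at most $(MN)^{-\zeta l}$. For a large constant $l$, with high probability this happens for none of the $M^r$ assignments.

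Let $v_i\in\mathbb Z^l$ be the vector of residues of $w_i'$. The congruences say that $\sum_iv_i=\tau$ for one of at most $r^l$ vectors $\tau$. Whether $\|\sum_iv_i-\tau\|^2=0$ is determined by the inner products $\langle v_i,v_j\rangle$ and $\langle v_i,\tau\rangle$. Each of these depends on at most two variables.

Try all values of the inner products that make the norm zero. Each choice gives an unweighted instance. There are $(b(MN)^\zeta)^{O(r^2)}$ choices, which is at most $M^\alpha\mathrm{poly}(N)$ for small $\zeta$. ∎

### 5.3 SPLITTING THE NETWORK

Consider stage $K$, and put $K'=2K$. Suppose $x^*$ costs at most $t$, so that its rank is at most $K'$.

For a set $U$ of variables, let $\mathrm{rk}(U)$ count the candidates that agree with $x^*$ outside $U$ and cost no more than $x^*$. If disjoint sets $U_i$ have no moral edge between them, changes inside them can be combined. Thus

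$$\prod_i\mathrm{rk}(U_i)\le K'. \tag{2}$$

Take a rooted tree decomposition of bounded width and maximum degree 3. The *interior* of a connected set of its nodes consists of the variables whose bags all belong to that set. Call the set *heavy* if its interior $U$ has $\mathrm{rk}(U)>K'^{\alpha}$. Disjoint connected sets have disjoint, nonadjacent interiors. By (2), fewer than $1/\alpha$ heavy sets can be pairwise disjoint.

Repeatedly choose a heavy set whose top node is deepest, put that node in a set $Q$, and discard all heavy sets containing the node. The chosen sets are disjoint, so $|Q|\le1/\alpha$. Removing $Q$ leaves at most $2/\alpha+1$ components, none of them heavy. Their interiors $U_i$ partition the variables outside the bags of $Q$.

The algorithm tries every $Q$ of this size and every assignment to its bags. It also tries every tuple of powers of two $m_i$ with

$$m_i\le2K'^\alpha\quad\text{and}\quad\prod_im_i\le2^{2/\alpha+1}K'.$$

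There are polynomially many choices. For each, it lists the $m_i$ cheapest assignments to $U_i$ given the bags, in time $m_i\,\mathrm{poly}(N)$ [Lawler, 1972]. For the right choice, with $m_i$ the least power of two that is at least $\mathrm{rk}(U_i)$, the product of these lists contains $x^*$.

Distribute the lists among $r$ groups, always adding to the group whose product of sizes is smallest. Each final product is at most $(\prod_im_i)^{1/r}\max_im_i=O(K^{1/r+\alpha})$. Treat each group as one variable with $M=O(K^{1/r+\alpha})$ values. A conflict involves at most $c$ groups, and the cost is a constant plus one term per group.

After scaling costs to integers, Lemma 8 and binary search give the least cost of a solution in the product. That cost spells out the solution. We return the cheapest solution over all choices if it costs at most $t$, in which case it is $x^*$.

The stage takes time $K^{(1/r+\alpha)(e+\alpha)}\mathrm{poly}(N)$, including repetitions to make the total error small. Choosing $e/r$ close to $\eta_c$, and then $\alpha$ small, completes the proof of Theorem 1. ∎

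## 6 COMPUTING MORE THAN ONE SOLUTION

Theorem 3 already lists many solutions. The faster algorithms can do so as well.

**Theorem 9.** *Under the hypotheses of either exact upper bound in parts 2 and 3 of Theorem 1, let $\rho\le1$ be its exponent. Given $m$, the $m$ most probable solutions can be listed in order in time $m^{1-\rho}k_m^\rho\,\mathrm{poly}(N)$.*

*Proof.* Use Lawler's partition scheme, in which each cell fixes some variables, and run the search of each cell one stage at a time. An unfinished cell has as its key the threshold of its last stage, initially $-\infty$. A finished cell has as its key the cost of the solution found, and is dropped if it has none.

Take the cell with the least key. If it is unfinished, run its next stage. Otherwise output its solution and split the rest of it into at most $nd$ cells. No other cell can contain a more probable solution, so the output is in order.

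Let $F$ be the set of candidates counted by $k_m$. Until the $m$th output, the least key is at most the largest cost in $F$, provided that $m$ solutions exist. If they do not, $F$ contains all candidates. Either way, Lemma 2 shows that a cell $\sigma$ runs only stages with $K\le2\max(1,|F\cap\sigma|)$. There are at most $1+nd\min(m,k_m)$ cells, and each candidate lies in at most $n+1$ of them. Concavity gives the bound as in Theorem 3. ∎

Generate-and-test spends $k_m/m$ checks per solution. Theorem 9 replaces this by $(k_m/m)^\rho$, up to polynomial factors.

## 7 RELATED WORK

Ranked enumeration on structures of bounded width is well developed [Srinivas and Nayak, 1996; Eppstein and Kurz, 2017; Amarilli *et al.*, 2024]. Conflicts can connect any variables and so destroy bounded width. These methods then apply as generators for testing, at a cost at least linear in $k$.

Conflicts were used for diagnosis by de Kleer and Williams [1987], and for search in Bayesian networks by Poole [1993]. Figure 1 is a form of the conflict-directed A\* of Williams and Ragno [2007]. Our contribution there is its analysis in terms of rank. For independent binary variables, the usual branching bound is $c^j$ for a solution with $j$ faults. Since $k$ may be as small as $2^j$, that bound gives no saving over $k$.

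The closest algorithmic results are measured against the whole search space. Monotone local search [Fomin *et al.*, 2019] turns a $c^j$ extension algorithm into a $(2-1/c)^n$ algorithm. Gaspers [2026] refines it and considers nonuniform sampling, and Belova *et al.* [2026] use noisy predictions. Cardinal *et al.* [2017] measure time by the fraction of satisfying assignments under the uniform distribution. Kundu *et al.* [2026] develop parameterized consequences of subexponential satisfiability. Our bounds depend on the rank under a given, possibly dependent, prior.

Several of our tools are borrowed. Elimination forests are the pseudo-trees of AND/OR search [Dechter and Mateescu, 2007], and deviations correspond to the sidetracks of Eppstein [1998]. The record in Section 4.2 follows the encoding proof of the switching lemma [Razborov, 1995]. Theorem 4 lifts a pigeonhole width bound in the spirit of Atserias *et al.* [2016]. Lemma 8 combines the scaling of Nederlof *et al.* [2012] with the squaring method of Abboud *et al.* [2014]. We are not aware of earlier versions of Theorems 3 and 5, or of the classification in Theorem 1.

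## 8 CONCLUSION

For bounded domains, treewidth and conflict size, path length decides whether search based on resolution gains a power of the rank. General algorithms do better. Given Fact A, shallow networks need only time $k^\varepsilon$, with the precision conditions of Theorem 1. On deep classes the problem has exactly the exponent of hyperclique detection.

Two questions remain. We do not obtain an exact $k^\varepsilon$ algorithm on shallow networks with arbitrary rational entries. By Theorem 5, it would suffice to have a subexponential algorithm for minimum-weight satisfiability of fixed width with arbitrary weights. We also do not know whether $\eta_c>0$, and hence whether long paths are harder for unrestricted algorithms.

Our results are asymptotic, and we have run no experiments. The constants in Sections 4 and 5 are very large. Figure 1, however, needs only a priority queue and a table of defaults.
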